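# A Converse to the PAC-Bayesian Theorem, with Optimal Change of Measure Inequalities for Every Moment Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best possible complexity term of a PAC-Bayesian bound, and we show that a prior is unavoidable. Any generalization bound $B(Q)$ that holds for all bounded losses, however it was proved, is matched within a factor $O(\log(e/B(Q)))$ by a PAC-Bayesian bound for a single prior. This factor is optimal. For every moment condition on the loss, we identify the smallest bound on the error of the empirical Gibbs risk that any divergence can give, up to universal constants. We do the same for arbitrary estimators, and we show that one tuning-free estimator is optimal for all moment conditions. For sub-Gaussian losses the answer is $\sqrt{2\sigma^2/m}\,\big(\mathbb E_Q\sqrt{\log(1/\delta)+\log_+(dQ/dP)}\pm O(1)\big)$.

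## 1 Introduction

PAC-Bayesian bounds [1, 2] control the generalization error of every posterior $Q$ through its distance to a prior $P$. The distance enters through a change of measure inequality, classically the one for the KL-divergence. Later work used the $\chi^2$-divergence [3], the Rényi divergence [4] and the $\alpha$-divergence [5]. Ohnishi and Honorio [6] compared such inequalities across divergences and loss classes, with the aim of learning which regularizer each problem calls for. Further candidates appear in [7, 8], and KL-based bounds for heavy tails appear in [9–12].

Much less is known about optimality. The best change of measure inequality for a fixed test function is known [13], as are the limits of one standard proof technique [14]. There are also lower bounds for finite hypothesis classes [15] and for bounds in expectation [16]. These results leave two questions open. Which complexity term is the smallest for a given loss class? And must a generalization bound be PAC-Bayesian at all?

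We answer both questions.

- **A converse.** For an arbitrary loss class, every valid bound $B(Q)$ produces a prior relative to which all posteriors with small $B(Q)$ have low complexity (Theorem 2).
- **The empirical Gibbs risk.** For every moment condition, we find a complexity term that is minimal at every posterior (Theorem 1).
- **Arbitrary estimators.** A median-of-means estimator, tuned by $dQ/dP$ alone, satisfies a PAC-Bayesian bound under integrability only (Theorem 3). No estimator improves on it for any moment condition (Theorem 4).
- **The exact constant.** For sub-Gaussian and bounded-variance losses, the upper and lower bounds have the same leading constant (Theorem 5).

Charging a hypothesis $h$ the price $\log\frac{dQ}{dP}(h)$ is an idea of Blanchard and Fleuret [17] and Catoni [18]. The functional $\mathbb E_Q\sqrt{\log(1+dQ/dP)}$ appears in the work of Chu and Raginsky [19], so the order of our upper bounds for light tails is not new. To our knowledge, the converse, the lower bounds at every posterior, and the matching heavy-tailed upper bounds are new.

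## 2 Change of Measure Inequalities

Throughout, $0<\delta\le 1/100$ and $L=\log(1/\delta)$. The letters $c,C$ denote positive universal constants, and all functions are jointly measurable.

**Definition 1 (Information density and profile).** For probability measures $P,Q$ on $\mathcal H$, let $q=dQ/dP$, with $q=\infty$ on the singular part of $Q$. Put
$$\bar q=\max\{q,1\},\qquad k(h)=\lfloor\log\bar q(h)\rfloor,\qquad a(h)=\log\frac{\bar q(h)}{\delta}.$$
If $Q\ll P$, the *profile* of $Q$ is the law of $q$ under $P$.

Every $f$-divergence and every Rényi divergence is a function of the profile. A lower bound for all functions of the profile therefore covers all these divergences at once. All proofs are in Appendix A.

### 2.1 An Inequality and Its Reverse

**Lemma 1 (Layered change of measure inequality).** Let $\phi_k:\mathcal H\to[0,\infty)$ and $x_k\ge0$ for $k\ge0$. Then
$$\forall Q\ll P:\quad \mathbb E_Q[\phi_{k(h)}(h)]\le \mathbb E_Q[x_{k(h)}]+\sum_{k\ge0}e^{k+1}\,\mathbb E_P(\phi_k-x_k)_+ .$$
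Suppose the $\phi_k$ are random and $\mathbb E(\phi_k(h)-x_k)_+\le\beta_k$ for all $h$. Then the sum is at most $\delta^{-1}\sum_ke^{k+1}\beta_k$ with probability at least $1-\delta$.

**Lemma 2 (Reverse change of measure inequality).** Let $P$ be atomless, and let $f\in L^1(P)$ satisfy $\mathbb E_Pf\ge0$. Suppose that $g_k\ge0$ and $P(f\ge g_k)\ge e^{-k}$ for all $k\ge7$. For every $Q\ll P$ there is a $Q'$ with the same profile such that
$$\mathbb E_{Q'}f\ \ge\ \mathbb E_P\big[(q-e^7)_+\,g_{k(h)}\big]\ \ge\ \tfrac12\,\mathbb E_Q\big[g_{k(h)};\,q\ge2e^7\big].$$

### 2.2 Constructing a Prior

The next inequality has a prior as its output. Its proof is an exhaustion argument in the spirit of Nikishin's factorization theorem [20].

**Lemma 3 (Change of measure without a given prior).** Let $\eta$ map probability measures on $\mathcal H$ to $(0,\infty]$, with $\inf\eta>0$. Suppose there are no $Q_1,\dots,Q_n$ and disjoint sets $T_1,\dots,T_n$ with $Q_j(T_j)>\eta(Q_j)$ for all $j$. Then for every $\epsilon\in(0,1]$ there is a probability measure $P$ such that
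$$\forall Q,\ \forall A\subseteq\mathcal H:\quad Q(A)\le\frac{2n}{\epsilon}P(A)+(1+\epsilon)\,\eta(Q).$$

## 3 Application to PAC-Bayesian Theory

Let $S=(z_1,\dots,z_m)$ be an i.i.d. sample from $D$, and let $\ell(h,z)$ be a real-valued loss. Write
$$R_D(h)=\mathbb E_z\,\ell(h,z),\qquad R_S(h)=\frac1m\sum_{i=1}^m\ell(h,z_i).$$
The Gibbs risks are $R_D(G_Q)=\mathbb E_QR_D(h)$ and $R_S(G_Q)=\mathbb E_QR_S(h)$.

A *loss class* $\mathcal L$ is a set of laws on $\mathbb R$ with finite means. A problem $(\ell,D)$ is *admissible* if the law of $\ell(h,z)$ lies in $\mathcal L$ for every $h$.

Let $\Phi:[0,\infty)\to[0,\infty]$ be convex, lower semicontinuous, finite near $0$ and not identically zero, with $\Phi(0)=0$. The *moment class* $\mathcal L_\Phi$ consists of the laws with $\mathbb E\,\Phi(|Y-\mathbb EY|)\le1$. We write $\psi(\rho)=\sup\{y:\Phi(y)\le\rho\}$, which is concave and nondecreasing.

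### 3.1 The Optimal Bound for the Empirical Gibbs Risk

Let $t(u)$ be the best deviation bound for one hypothesis. That is, $t(u)$ is the least $x$ such that, for every law in $\mathcal L_\Phi$, the mean of $m$ samples deviates from its expectation by more than $x$ with probability at most $u$. Define
$$W(Q)=\sup\Big\{\mathbb E_Q\,y:\ y\ge0,\ \mathbb E_P\Phi(y)\le \frac m\delta\Big\},\qquad \mathcal C(Q)=\mathbb E_Q\,t\big(\delta/\bar q\big)+\frac{W(Q)}m .$$
Here $W(Q)$ is an Orlicz norm of $q$ dual to $\Phi$. It measures the damage that one outlying example can do.

**Theorem 1 (The smallest complexity term).** Fix $\Phi$, $m$ and $P$.

(a) For every problem admissible for $\mathcal L_\Phi$, with probability at least $1-\delta$, all $Q\ll P$ satisfy
$$\mathbb E_Q|R_D(h)-R_S(h)|\le C\,\mathcal C(Q).$$

(b) Let $P$ be atomless and let $B(Q)$ depend only on the profile. Suppose that for every admissible problem, with probability at least $1-\delta$, all $Q\ll P$ satisfy $R_D(G_Q)\le R_S(G_Q)+B(Q)$. Then $B(Q)\ge c\,\mathcal C(Q)$ for every $Q\ll P$. Moreover, $B(Q)\ge W(Q)/(4m)$.

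**Table 1.** Optimal complexity terms at unit scale, up to constants that may depend on $p$. Norms are in $L^{p'}(P)$ with $p'=p/(p-1)$. The modulus $\omega$ of Section 4 governs the best estimator.

| Loss class | $\Phi(y)$ | $\mathcal C(Q)$ | $\omega(s)$ for $s\le1$ |
|---|---|---|---|
| Bounded | $0$ on $[0,1]$, else $\infty$ | $\mathbb E_Q\min\{1,\sqrt{a/m}\}$ | $\sqrt s$ |
| Sub-Gaussian | $e^{y^2}-1$ | $\mathbb E_Q\sqrt{a/m}$ | $\sqrt s$ |
| Sub-exponential | $e^y-1$ | $\mathbb E_Q[\sqrt{a/m}+a/m]$ | $\sqrt s$ |
| Moment $p>2$ | $y^p$ | $\mathbb E_Q\sqrt{a/m}+m^{1/p-1}\delta^{-1/p}\lVert q\rVert_{p'}$ | $\sqrt s$ |
| Moment $1<p\le2$ | $y^p$ | $m^{1/p-1}\delta^{-1/p}\lVert q\rVert_{p'}$ | $s^{1-1/p}$ |

### 3.2 A Converse to the PAC-Bayesian Theorem

We now assume neither a prior nor a particular estimator.

**Definition 2 (Valid radius).** A function $B$ from posteriors to $[0,\infty]$ is a *valid radius* for $\mathcal L$ if, for every loss $\ell$, some estimator $\hat R(S,Q)$ has the following property. For every admissible $D$, on an event of probability at least $1-\delta$,
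$$|\hat R(S,Q)-R_D(G_Q)|\le B(Q)\quad\text{for all $Q$ with finite Gibbs risk.}$$

The *overlap* of two laws $\mu^+,\mu^-$ is the total mass of $(\mu^+)^{\otimes m}\wedge(\mu^-)^{\otimes m}$. Let $r(u)$ be the supremum of half the difference of their means, over pairs in $\mathcal L$ with overlap at least $u$. This is Le Cam's two-point modulus for a single hypothesis.

**Theorem 2 (Every valid bound has a prior).** Let $\mathcal L$ be any loss class with $0<r(u)<\infty$ for $0<u\le3\delta$, and let $B$ be a valid radius for $\mathcal L$. There is a prior $P$ such that, for every $Q$ and every integer $k\ge1$,
$$B(Q)\ \ge\ \Big(1-\frac1{2k}\Big)\,r(\delta e^{-k})\;Q\Big(\frac{dQ}{dP}>600\,k^4e^k\Big).$$

To compare this with the upper bounds, put $\Gamma_P(Q)=\mathbb E_Q\min\{1,\sqrt{a/m}\}$.

**Corollary 1 (Completeness of PAC-Bayesian bounds).**

(a) For losses in $[0,1]$, the function $2\Gamma_P$ is a valid radius for every prior $P$, with $\hat R=R_S(G_Q)$. Conversely, for every valid radius $B\le1$ there is a prior $P$ such that
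$$\forall Q:\quad\Gamma_P(Q)\le C\,B(Q)\log\frac e{B(Q)} .$$

(b) For sub-Gaussian losses with variance proxy $\sigma^2$, every valid radius $B$ has a prior $P$ such that
$$\forall Q:\quad B(Q)\ge\sqrt{\frac{2\sigma^2}m}\,\Big(\sup_{y>0}\,y\,Q(\sqrt a>y)-C\Big).$$

The supremum in (b) is the weak $L^1(Q)$ norm of $\sqrt a$. Theorem 5 gives an upper bound with the ordinary $L^1(Q)$ norm and the same leading constant. The logarithm in (a) is the cost of passing between these two norms, and it cannot be avoided.

**Proposition 1 (The logarithm is necessary).** For every $m\ge16$ there are a finite $\mathcal H$ and a valid radius $B$ for losses in $[0,1]$ with the following property. For every prior $P$, some $Q$ has $B(Q)\le C_\delta/\sqrt m$ and $\Gamma_P(Q)\ge c\log m/\sqrt m$. The constant $C_\delta$ depends only on $\delta$.

### 3.3 Discussion

For variance at most $\sigma^2$, Theorem 1(b) gives
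$$B(Q)\ge\frac\sigma4\sqrt{\frac{1+\chi^2(Q\|P)}{m\delta}} .$$
The $\chi^2$ bound of [5] is therefore optimal in order. Proposition 1 and Corollary 2 of [6] claim the smaller power $(1+\chi^2)^{1/4}$, so they cannot hold as stated. Their proof treats a deviation bound that holds for each $h$ separately as if it held for all $h$ on one event.

For $p>2$ moments, the bound of [5] multiplies $\delta^{-1/p}\lVert q\rVert_{p'}$ by $m^{-1/2}$. Table 1 shows that the correct factor is $m^{1/p-1}$.

The optimal term can also be arbitrarily smaller than $\sqrt{KL}$, in line with [7]. Take $Q=(1-\epsilon)P+\epsilon P(\cdot\mid A)$ with $P(A)=e^{-1/\epsilon^2}$. Then $KL(Q\|P)\sim1/\epsilon$, while $\mathbb E_Q\sqrt{\log\bar q}\le2$.

Our lower bounds concern radii that do not depend on the sample and that hold over a whole loss class. They do not limit bounds that use relations between hypotheses, such as a Lipschitz condition. We also do not address the lower-order logarithm in the PAC-Bayes-kl inequality [14].

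## 4 Non-Asymptotic Intervals for the Gibbs Risk

The term $W$ is a defect of the empirical mean, and a better estimator removes it.

For an integer $j\ge1$, split the sample into $J=\min\{j,m\}$ blocks of size $\lfloor m/J\rfloor$. Let $\hat R_j(h)$ be a median of the block means of $\ell(h,\cdot)$. Our estimator is
$$\hat R(S,Q)=\mathbb E_Q\,\hat R_{j(h)}(h),\qquad j(h)=8\big(k(h)+\lceil L\rceil\big)\le10\,a(h).\tag{1}$$

Write $X=\ell(h,z)-R_D(h)$. For $j\le m$, let $\varepsilon_h(j)$ be the expected absolute error of one block mean. For $j>m$, let
$$\varepsilon_h(j)=\sup\{\mathbb E[|X|g]:\ 0\le g\le e^{j/m-1},\ \mathbb Eg\le1\}.$$

**Theorem 3 (A PAC-Bayesian bound under integrability only).** Let $m\ge16$ and let each $\ell(h,\cdot)$ be integrable. With probability at least $1-\delta$, all $Q\ll P$ satisfy
$$\mathbb E_Q|\hat R_{j(h)}(h)-R_D(h)|\le11\Big(\mathbb E_Q\,\varepsilon_h(j(h))+\sqrt{\mathbb E_Q\,\varepsilon_h(1)^2}\Big).$$

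This bound adapts to each hypothesis. If $h$ has loss variance $\sigma_h^2$, then $\varepsilon_h(j)\le\sigma_h\sqrt{2j/m}$ for $j\le m$.

For a moment class, define
$$\omega(s)=\sup_{s\le\pi\le1}\sqrt{s\pi}\;\psi(1/\pi)\quad(0<s\le1),\qquad\omega(s)=\psi(e^{s-1})\quad(s\ge1).$$
This function is nondecreasing, because $\psi(\rho)/\rho$ is nonincreasing.

**Theorem 4 (The optimal radius for every moment class).** Let $m\ge16$.

(a) For every $\Phi$, the estimator (1) achieves the radius $88\,\mathbb E_Q\,\omega(10a/m)$ on $\mathcal L_\Phi$, for all $Q\ll P$.

(b) If $P$ is atomless, every valid radius for $\mathcal L_\Phi$ that depends only on the profile satisfies
$$\forall Q\ll P:\quad B(Q)\ge\tfrac1{32}\,\mathbb E_Q\,\omega\big(a/(24m)\big).$$

The two bounds differ only by universal factors in the radius and in the sample size. When $a\le m$ holds $Q$-almost surely, both are of order $\mathbb E_Q\,\omega(a/m)$.

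For variance at most $1$, Theorem 4 has two consequences.

- **No estimator has a finite radius in terms of the KL-divergence alone.** Take $Q=(1-\epsilon)P+\epsilon P(\cdot\mid A)$ with $P(A)=e^{-K/\epsilon}$. Then $KL(Q\|P)\le K$. However, (b) gives $B(Q)\ge c\,\epsilon\,(\epsilon e^{K/\epsilon})^{1/(48m)}$ for small $\epsilon$, and this tends to infinity.
- **Any Rényi divergence $\mathsf R_\alpha$ with $\alpha>1$ restores the sub-Gaussian rate.** Use $\omega(s)\le\sqrt s\,e^{s/2}$ and the Cauchy–Schwarz inequality. The radius in (a) is then at most $C\sqrt{(KL(Q\|P)+L)/m}$ once $m\ge10\max\{\mathsf R_\alpha(Q\|P)+L,\ 1/(\alpha-1)\}$.

Finally, we identify the exact constant. Put $\sigma_m=\sqrt{2\sigma^2/m}$.

**Theorem 5 (The sharp complexity term).**

(a) For sub-Gaussian losses with variance proxy $\sigma^2$, the empirical Gibbs risk achieves the radius $\sigma_m(\mathbb E_Q\sqrt a+2)$.

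(b) For losses with variance at most $\sigma^2$, some estimator achieves the radius $\sigma_m(\mathbb E_Q[(1+4a/m)\sqrt a\,]+C)$, for all $Q$ with $a\le m/10$ $Q$-almost surely.

(c) Let $P$ be atomless. For Gaussian losses with variance $\sigma^2$, every valid radius that depends only on the profile satisfies $B(Q)\ge\sigma_m(\mathbb E_Q\sqrt a-C)$ for all $Q\ll P$.

## A Detailed Proofs

### A.1 Proof of Lemma 1

On $\{k(h)=k\}$ we have $q<e^{k+1}$ and $\phi_k\le x_k+(\phi_k-x_k)_+$. Integrate and sum over $k$. The last claim is Markov's inequality. For a general $Q$, the same argument applies on $\{q<\infty\}$. ∎

### A.2 Proof of Lemma 2

Let $f^*,q^*$ be the nonincreasing rearrangements of $f,q$ on $(0,1)$. Since $P$ is atomless, $f=f^*(U)$ for some uniform random variable $U$ on $(\mathcal H,P)$. Let $Q'$ have density $q'=q^*(U)$.

We have $u\,q^*(u)\le1$. So for $k\ge7$, the inequality $q'\ge e^k$ implies $U\le e^{-k}$, and hence $f\ge g_k$ almost surely. Chebyshev's association inequality gives
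$$\mathbb E_P[\min\{q',e^7\}f]\ge\mathbb E_P[\min\{q',e^7\}]\,\mathbb E_Pf\ge0 .$$
Adding $\mathbb E_P[(q'-e^7)_+f]$ proves the first inequality. The second holds because $q-e^7\ge q/2$ when $q\ge2e^7$. ∎

### A.3 Proof of Lemma 3

Start with $\nu_0=0$. At step $j$, look for $Q_j$ and $A$ with
$$Q_j(A)>\nu_{j-1}(A)+(1+\epsilon)\eta(Q_j).$$
If they exist, let $\nu_j=\nu_{j-1}\vee Q_j$, the maximum of the two measures. This step raises the total mass by at least $(1+\epsilon)\eta(Q_j)$. After $N$ steps, the mass $M=\nu_N(\mathcal H)$ therefore satisfies $M\ge(1+\epsilon)\sum_j\eta(Q_j)$.

Partition $\mathcal H$ into $T_1,\dots,T_N$ according to which $Q_j$ has the largest density with respect to $\sum_jQ_j$. Then $M=\sum_jQ_j(T_j)$. Fewer than $n$ indices have $Q_j(T_j)>\eta(Q_j)$. Hence $M\le n+M/(1+\epsilon)$, which gives $M\le2n/\epsilon$.

Since $\inf\eta>0$, the procedure stops. Take $P=\nu_N/M$, or any $P$ if $N=0$. ∎

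### A.4 Proof of Theorem 1

Let $X_1,\dots,X_m$ be i.i.d. and centered, with law in $\mathcal L_\Phi$. Write $S_j$ for their partial sums, $\bar X=S_m/m$ and $M=\max_i|X_i|$. Put $\phi=(|\bar X|-11M/m)_+$. We first show that
$$\Pr(\phi>360\,t(u))\le u^4\qquad\text{for }0<u\le1/27.\tag{2}$$

The argument is that of Hoffmann-Jørgensen [21]. For i.i.d. summands, Montgomery-Smith [22] proved
$$\Pr\Big(\max_j|S_j|>b\Big)\le9\Pr(|S_m|>b/30).$$
For $b=30m\,t(u)$, the right side is at most $9u\le u^{1/3}$.

Let $\tau_0=0$, and let $\tau_i$ be the first $j>\tau_{i-1}$ with $|S_j-S_{\tau_{i-1}}|>b$. The strong Markov property gives $\Pr(\tau_{12}\le m)\le u^4$. If $\tau_{12}>m$, then $|S_m|\le11(b+M)+b$. This proves (2).

**Part (a).** Let $\theta$ be the supremum of $\mathbb E|\bar X|$ over the class. Then $\theta\le\psi(1)$ and $t(u)\le\theta/u$. Integrating the quantiles given by (2),
$$\mathbb E(\phi-360\,t(u))_+\le\int_0^{u^4}360\,\theta\,v^{-1/4}\,dv=480\,\theta u^3.\tag{3}$$

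Jensen's inequality gives $\mathbb EM\le\psi(m)$. Taking $u=\delta$ in (3) yields
$$\theta\le360\,t(\delta)+480\,\theta\delta^3+11\psi(m)/m.$$
The constant function $y=\psi(m)$ is feasible in the definition of $W$. Hence $\theta\le C\,\mathcal C(Q)$ for every $Q$.

Now form $\phi(h)$ and $M(h)$ from the centered losses of $h$. Apply Lemma 1 with $\phi_k=\phi$, $x_k=360\,t(\delta e^{-k})$ and failure probability $\delta/2$. By (3), all $Q$ satisfy
$$\mathbb E_Q\phi\le360\,\mathbb E_Q\,t(\delta/\bar q)+C\theta .$$
With probability at least $1-\delta/2$, Markov's inequality gives $\mathbb E_P\Phi(M)\le2m/\delta$. Then $M/2$ is feasible, so $\mathbb E_QM\le2W(Q)$ for all $Q$. Since $|\bar X|\le\phi+11M/m$, part (a) follows.

**Part (b).** We build three admissible problems. In each, $\ell=-X$ with $X$ centered, so the gap equals $\mathbb E_Q\bar X$.

*A shared deviation.* Let $x<t(3\delta)$. Some law has $\Pr(|\bar X|>x)>3\delta$, and after a possible change of sign, $\Pr(\bar X>x)>\delta$. Give this same loss to every hypothesis. We obtain
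$$B(Q)\ge t(3\delta).\tag{4}$$

*Independent deviations.* For $k\ge7$, put $u_k=e^{-k/2}/4$. Choose disjoint sets $H_k$ of prior mass $8e^{-k/2}$. These masses sum to less than $1$. Choose a centered law in the class, with quantile function $F_k^{-1}$, such that $\Pr(\bar X\ge t(u_k)/2)\ge u_k/2$.

Let $V_1,\dots,V_{m^2}$ be random variables on $(\mathcal H,P)$ that are uniform on $\mathbb R/\mathbb Z$, and independent of each other and of the partition. An example is a uniform pair $z=(i,x)\in\{1,\dots,m^2\}\times\mathbb R/\mathbb Z$. Set $X(h,z)=F_k^{-1}(V_i(h)+x)$ on $H_k$, and $X=0$ elsewhere. This problem is admissible.

With probability at least $1/2$, the sampled indices $i$ are distinct. For such a sample, the $m$ values $X(h,z_j)$ are i.i.d. with the $k$-th law when $h\sim P(\cdot\mid H_k)$. Thus $\mathbb E_P\bar X=0$ and $P(\bar X\ge t(u_k)/2)\ge e^{-k}$. Lemma 2 gives
$$B(Q)\ge\tfrac14\,\mathbb E_Q[t(u_{k(h)});\,q\ge2e^7].\tag{5}$$

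*One outlier.* Let $y$ be feasible for $W$, and let $U$ be uniform on $(\mathcal H,P)$. Extend the rearrangements $y^*,q^*$ periodically. An example is an independent pair $(\xi,x)$. Here $x$ is uniform on $\mathbb R/\mathbb Z$, and $\xi$ equals each of $\pm1$ with probability $2\delta/m$ and is $0$ otherwise.

Set $X=\xi\,y^*(U(h)+x)/4$. By convexity, $\mathbb E\Phi(|X|)\le1$. With probability at least $2\delta(1-4\delta)>\delta$, one example $(\xi,x)$ has $\xi=1$ and all others have $\xi=0$. The posterior with density $q^*(U+x)$ has the profile of $Q$. By the Hardy–Littlewood inequality, its gap is at least $\mathbb E_Q[y]/(4m)$. Hence
$$B(Q)\ge W(Q)/(4m).\tag{6}$$

*Combining the three.* We have $\Pr(M>\psi(2m/v))\le v/2$. So whenever $u\le1/27$ and $u^4\le v/2$, inequality (2) gives
$$t(v)\le360\,t(u)+11\,\psi(2m/v)/m.$$
Take $v=\delta/\bar q$. If $\bar q\le\max\{1/\delta,2e^7\}$, then $u=3\delta$ is allowed. Otherwise $v\ge e^{-2k(h)-2}$, and $u=u_{k(h)}$ is allowed.

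Since $\mathbb E_P\bar q\le2$, the function $\psi(2m\bar q/\delta)/4$ is feasible for $W$. Therefore
$$\mathbb E_Q\,t(\delta/\bar q)\le360\,t(3\delta)+360\,\mathbb E_Q[t(u_{k(h)});\,q\ge2e^7]+44\,W(Q)/m .$$
Now (4), (5) and (6) prove part (b). ∎

### A.5 Two Lemmas on Indistinguishable Problems

The first lemma is a coupling form of the methods of Le Cam and Assouad.

**Lemma 4.** For finitely many $i$, let $\mu_i^\pm$ have overlap at least $o_i$, and let the mean of $\mu_i^+$ exceed that of $\mu_i^-$ by $2d_i$. Let $\ell(h,z)=\sum_ic_i(h)z^{(i)}$ with bounded $c_i$. Suppose that $D_\xi=\bigotimes_i\mu_i^{\xi_i}$ is admissible for every sign vector $\xi$.

Let $\zeta_i\in\{0,\pm1\}$ be independent, each taking the values $\pm1$ with probability $o_i/2$ apiece. Put $\Delta(h)=\sum_ic_i(h)d_i\zeta_i$. If $B$ is a valid radius, then with probability at least $1-2\delta$, all $Q$ satisfy $|\mathbb E_Q\Delta|\le B(Q)$.

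*Proof.* Write $(\mu_i^\pm)^{\otimes m}=o_i\kappa_i+(1-o_i)\kappa_i^\pm$ with probability measures $\kappa_i,\kappa_i^\pm$. Draw $\xi$ uniformly. Independently for each $i$, with probability $o_i$, draw coordinate $i$ of the whole sample from $\kappa_i$ and set $\xi_i'=-\xi_i$. Otherwise draw it from $\kappa_i^{\xi_i}$ and set $\xi_i'=\xi_i$.

The sample has law $D_\xi^{\otimes m}$ given $\xi$, and law $D_{\xi'}^{\otimes m}$ given $\xi'$. So with probability at least $1-2\delta$, the estimator is accurate for both distributions. With $\zeta=(\xi-\xi')/2$, their Gibbs risks differ by $2\mathbb E_Q\Delta$. The triangle inequality finishes the proof. ∎

**Lemma 5.**

(a) For every $x>0$, the class $\mathcal L_\Phi$ contains two laws with overlap at least $e^{-x}/2$ whose means differ by at least $\omega(x/m)/4$.

(b) For $0<u<1$, define $\gamma(u)$ by $\Pr(|N(0,1)|>\sqrt2\,\gamma(u))=u$. The laws $N(\pm\sigma_m\gamma(u),\sigma^2)$ have overlap $u$, and
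$$\sqrt{\log(2/u)}-\sqrt2\le\gamma(u)\le\sqrt{\log(2/u)}.$$

(c) For every class, $r(u)\le\sup_{\mathcal L}\mathbb E|Y-\mathbb EY|/u$.

*Proof.* (a) By convexity, a law lies in $\mathcal L_\Phi$ if $\mathbb E\Phi(2|Y-b|)\le1$ for some constant $b$. By Le Cam's inequality, a pair with Hellinger affinity $A$ has overlap at least $A^{2m}/2$. With $s=x/m$, it therefore suffices to have $A^2\ge e^{-s}$.

If $s\le1$, choose $\pi\in[s,1]$ with $\sqrt{s\pi}\,\psi(1/\pi)\ge\omega(s)/2$. Put $y=\psi(1/\pi)/2$ and $\eta=\frac12\sqrt{s/\pi}$. Let $\mu^\pm$ give masses $1-\pi$, $\pi(1\pm\eta)/2$ and $\pi(1\mp\eta)/2$ to $0$, $y$ and $-y$. Both laws lie in the class, with $b=0$. Their means differ by $2\pi\eta y\ge\omega(s)/4$. Also $A\ge1-\pi\eta^2=1-s/4$, so $A^2\ge e^{-s}$.

If $s>1$, put $\pi=e^{1-s}/4$ and $y=\omega(s)/4$. Let $\mu^\pm$ give mass $1-\pi$ to $\pm y$ and mass $\pi$ to $\mp y$. Both laws lie in the class, with $b=\pm y$. Their means differ by at least $y$, and $A^2=4\pi(1-\pi)\ge e^{-s}$.

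(b) The overlap is computed from the sample mean, which is sufficient. The bounds follow from $e^{-(z+2)^2/2}\le\Pr(N(0,1)>z)\le e^{-z^2/2}$ for $z\ge0$.

(c) If the overlap is at least $u$, then $\mu^+\wedge\mu^-$ has mass at least $u$. Integrate $|\mathbb EY^+-\mathbb EY^-|\le|y-\mathbb EY^+|+|y-\mathbb EY^-|$ against this measure. ∎

### A.6 Proof of Theorem 2

Let $n\ge1$ and $0<d<r(3\delta/n)$. Take any $Q_1,\dots,Q_n$ and disjoint sets $T_1,\dots,T_n$. We claim that
$$B(Q_j)\ge d\,Q_j(T_j)\quad\text{for some }j.\tag{7}$$

By enlarging $T_1$, we may assume that the sets partition $\mathcal H$. Apply Lemma 4 with $c_j=\mathbf 1_{T_j}$, $o_j=3\delta/n$ and $d_j\ge d$. Exactly one $\zeta_j$ is nonzero with probability at least $3\delta(1-3\delta)>2\delta$. So the conclusion of Lemma 4 holds for some such $\zeta$. For the nonzero index $j$ we have $|\mathbb E_{Q_j}\Delta|\ge d\,Q_j(T_j)$, which proves (7).

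In particular, the case $n=1$ gives
$$\inf_QB(Q)\ge r(3\delta)>0.\tag{8}$$

For $k\ge1$, take $n=\lceil3e^k\rceil\le4e^k$, $\epsilon=1/(6k)$ and $d=(1-\epsilon)\,r(\delta e^{-k})$. By (7) and (8), Lemma 3 applies to $\eta=B/d$. It gives a prior $P_k$ such that
$$Q(A)\le48ke^kP_k(A)+(1+\epsilon)B(Q)/d\quad\text{for all }Q,A.$$

Let $P=\sum_kP_k/(k(k+1))$, so that $P_k\le2k^2P$. For a given $Q$, take $A=\{q>600k^4e^k\}$. Then $P(A)\le Q(A)/(600k^4e^k)$, and hence $48ke^kP_k(A)\le\epsilon\,Q(A)$. It follows that
$$B(Q)\ge\frac{(1-\epsilon)^2}{1+\epsilon}\,r(\delta e^{-k})\,Q(A)\ge(1-3\epsilon)\,r(\delta e^{-k})\,Q(A).$$
Since $3\epsilon=1/(2k)$, this is the claim. ∎

### A.7 Proof of Corollary 1

**(a)** Put $\phi_k=|R_D-R_S|$ and $x_k=\min\{1,\sqrt{(k+L)/m}\}$. Hoeffding's inequality allows $\beta_k=e^{-2(k+L)}/\sqrt m$. Apply Lemma 1 on $\{q<\infty\}$, and bound the gap by $1$ elsewhere. This gives the radius $\Gamma_P(Q)+1/\sqrt m\le2\Gamma_P(Q)$.

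For the converse, use the bounded class of Table 1. The laws of Lemma 5(a) are then supported in $[-1/2,1/2]$, so they can be shifted into $[0,1]$. Thus $r(e^{-x}/2)\ge\frac18\min\{1,\sqrt{x/m}\}$.

Let $P$ be the prior of Theorem 2, and let $0<x\le m$. We claim that
$$\sqrt{x/m}\;Q(a>x)\le C\,B(Q).$$
Fix a large universal constant $C_1$. If $x\le C_1L$, the claim follows from (8). Otherwise $k=\lfloor x/2\rfloor$ satisfies $600k^4e^k\le e^{x-L}$, and the claim follows from Theorem 2. Consequently
$$\Gamma_P(Q)\le\int_0^1\min\{1,CB(Q)/y\}\,dy\le C\,B(Q)\log\frac e{B(Q)} .$$

**(b)** By Lemma 5, $r$ is finite and $r(u)\ge\sigma_m\gamma(u)$. Write $y^2=L+x$. If $x\le\sqrt L+8$, then $y\le\sqrt L+C$, and (8) suffices.

Otherwise let $k\ge1$ be the largest integer with $600k^4e^k\le e^x$. Then $x\le k+C\sqrt k$. This gives $y\le\sqrt{L+k}+C$ and $\sqrt L\le Ck$. Hence
$$\Big(1-\frac1{2k}\Big)\,r(\delta e^{-k})\ge\sigma_m(y-C).$$
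Since $\{\sqrt a>y\}\subseteq\{q>600k^4e^k\}$, Theorem 2 finishes the proof. ∎

### A.8 Proof of Proposition 1

Put $n=\lfloor\frac14\log_2m\rfloor$, $p_l=e^{-4^l}$ and $N=\lceil16/p_n\rceil$. For $1\le l\le n$, let $\mathcal H_l$ be a copy of $\{0,1\}^N$ with the product Bernoulli$(p_l)$ measure $P_l$. Let $\mathcal H$ be the disjoint union of these sets and one extra point $*$. For $j\le N$, define
$$Q_{j,l}=P_l(\cdot\mid h_j=1),\qquad Q_j=\sum_{l=1}^n2^{-l}Q_{j,l}+2^{-n}\delta_*,$$
where $\delta_*$ is the point mass at $*$. Define $Q_0$ in the same way, with $P_l$ in place of $Q_{j,l}$.

The standardized coordinates are orthonormal in $L^2(P_l)$. So for $|f|\le1$, Bessel's inequality gives
$$\sum_{j=1}^N(\mathbb E_{Q_{j,l}}f-\mathbb E_{P_l}f)^2\le1/p_l.\tag{9}$$

*Validity.* Let $Y_j(z)=\mathbb E_{Q_j}\ell-\mathbb E_{Q_0}\ell\in[-1,1]$, and let $s_j$ be its $L^2(D)$ norm. Let $v_{j,l}\le1$ be the $L^2(D)$ norm of $\mathbb E_{Q_{j,l}}\ell-\mathbb E_{P_l}\ell$. For every $l\ge1$,
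$$s_j\le\sum_{i\le\min\{l,n\}}2^{-i}v_{j,i}+2^{-l}.$$
By (9) and Minkowski's inequality, the squares of the first term sum over $j$ to at most $e^{4^l}$. So at most $4^le^{4^l}$ indices have $s_j>2^{1-l}$. After sorting, $s_j\le C/\sqrt{\log(j+1)}$.

Apply Bernstein's inequality to $Y_j$ with failure probability $\delta/(4j^2)$. Apply Hoeffding's inequality to $\mathbb E_{Q_0}\ell$ with failure probability $\delta/2$. Since $\log N\le\sqrt m+3$, all the $Q_j$ have gap at most $C_\delta/\sqrt m$ with probability at least $1-\delta$. Let $B$ take this value on the $Q_j$, and the value $1$ elsewhere.

*No prior is good.* Given $P$, let
$$E_l=\{h\in\mathcal H_l:\ 2^{-l}P_l(h)<p_l^{3/4}P(h)\}.$$
Then $P_l(E_l)\le2^lp_l^{3/4}\le1/4$. By (9), the average of $Q_{j,l}(E_l)$ over $j$ is at most $1/4+(Np_l)^{-1/2}\le1/2$.

On the support of $Q_{j,l}$ outside $E_l$, we have $\log(dQ_j/dP)\ge4^{l-1}$. Hence
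$$\frac1N\sum_j\Gamma_P(Q_j)\ge\sum_{l=1}^n2^{-l}\cdot\frac12\cdot\frac{2^{l-1}}{\sqrt m}=\frac n{4\sqrt m}.$$
Some $Q_j$ attains at least this average. ∎

### A.9 Proof of Theorem 3

We start from the usual median-of-means estimate (see [23]). If each of $J$ block means errs by more than $x$ with probability at most $p$, their median does so with probability at most $(4p)^{J/2}$.

Let $\lambda\ge1$ and $x=4e\lambda\,\varepsilon_h(j)$. If $j\le m$, Markov's inequality allows $p=1/(4e\lambda)$.

If $j>m$, put $\pi=e^{1-j/m}$ and $p=\Pr(|X|>x)$. Testing the definition of $\varepsilon_h(j)$ with $g=\mathbf 1_{|X|>x}/\max\{p,\pi\}$ shows that $p\le\pi/(4e\lambda)$. In both cases, for $j\ge6$,
$$\Pr\big(|\hat R_j(h)-R_D(h)|>4e\lambda\,\varepsilon_h(j)\big)\le e^{-j/2}\lambda^{-3}.\tag{10}$$

Define
$$\xi_j(h)=\Big(\frac{|\hat R_j(h)-R_D(h)|}{4e\,\varepsilon_h(j)}-1\Big)_+,$$
with $\xi_j(h)=0$ if the loss of $h$ is almost surely constant. Integrating (10) gives $\mathbb E\,\xi_j(h)^2\le e^{-j/2}$.

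The expected absolute value of a centered i.i.d. sum is nondecreasing in the number of terms. So $\varepsilon_h(j)\le2j\,\varepsilon_h(1)$ for $j\le m$, and $\mathbb E|X|\le m\,\varepsilon_h(1)$. Since $m\ge16$, we get $\varepsilon_h(j)\le2je^{j/16}\varepsilon_h(1)$ for all $j$.

Put $j_k=8(k+\lceil L\rceil)$ and $\phi_k=4j_k^2e^{j_k/8}\xi_{j_k}^2$. Then
$$|\hat R_{j_k}(h)-R_D(h)|\le4e\,\varepsilon_h(j_k)+4e\,\varepsilon_h(1)\sqrt{\phi_k(h)} .$$

Apply Lemma 1 with $x_k=0$ and $\beta_k=4j_k^2e^{-3j_k/8}$. With probability at least $1-\delta$, all $Q$ satisfy
$$\mathbb E_Q\,\phi_{k(h)}\le\delta^{-1}\sum_ke^{k+1}\beta_k\le256e\sum_{i\ge5}i^2e^{-2i}<1 .$$
The Cauchy–Schwarz inequality and $4e<11$ finish the proof. ∎

### A.10 Proof of Theorem 4

**(a)** By Theorem 3 and (1), it suffices to show that $\varepsilon_h(j)\le4\omega(s)$ for $s=j/m$.

If $s>1$, Jensen's inequality gives $\Phi(\mathbb E[|X|g])\le\mathbb E[g\,\Phi(|X|)]\le e^{s-1}$. So $\varepsilon_h(j)\le\omega(s)$.

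If $s\le1$, put $y=\psi(1/s)$. Convexity gives $\Phi(x)\ge x/(sy)$ for $x>y$. Hence
$$\mathbb E[|X|;\,|X|>y]\le sy\le\omega(s).$$
For $0\le x\le y$, the choice $\pi=1/\max\{1,\Phi(x)\}\in[s,1]$ shows that $x^2\le(1+\Phi(x))\,\omega(s)^2/s$. Hence
$$\mathbb E[X^2;\,|X|\le y]\le2\omega(s)^2/s.$$
Split $X$ at $|X|=y$ and center both parts. A block has at least $1/(2s)$ points, so each part contributes at most $2\omega(s)$ to $\varepsilon_h(j)$.

**(b)** We give a construction that also serves for Theorem 5. Put $o_0=5\delta$, and for $k\ge7$ put
$$w_k=\frac1{k(k+1)},\qquad o_k=4k(k+1)e^{-k}\le\tfrac12e^{-k/8}.$$
For $k=0$ and $k\ge7$, take a pair of laws with overlap at least $o_k$ whose means differ by $2d_k$. Take weights $0\le\lambda_k\le\lambda_0$ and $\lambda_k'\ge0$ such that
$$g_k=\lambda_kd_0+\lambda_k'd_k-\lambda_0d_0\ge0 .$$
Put $b=d_0\sum_kw_k(\lambda_0-\lambda_k)$. We claim that, if the problems below are admissible, then
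$$B(Q)\ge\lambda_0d_0-b+\mathbb E_P\big[(q-e^7)_+\,g_{k(h)}\big].\tag{11}$$

Fix $K\ge7$ and $\epsilon>0$. For $7\le k\le K$, choose disjoint sets of prior mass $w_k$, and split each into $N$ cells of equal mass. An example has one coordinate $z^{(0)}$ from pair $0$, and one coordinate $z^{(k,i)}$ from pair $k$ for each cell $(k,i)$. The loss is $\lambda_kz^{(0)}+\lambda_k'z^{(k,i)}$ on that cell, and $\lambda_0z^{(0)}$ outside all cells.

Apply Lemma 4. For large $N$, the law of large numbers gives both of the following with probability at least $1/2$:

- For each $k\le K$ and each sign, the cells on which $\zeta_{k,i}$ has that sign have prior mass at least $e^{-k}$. Their expected mass is $w_ko_k/2=2e^{-k}$.
- The cell coordinates contribute at most $\epsilon$ in absolute value to $\mathbb E_P\Delta$.

Independently, $\zeta_0\ne0$ with probability $5\delta$. Since $5\delta/2>2\delta$, some $\zeta$ has all these properties and also satisfies the conclusion of Lemma 4. Replacing $\zeta$ by $-\zeta$ if necessary, we may assume $\zeta_0=1$.

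The function $f=\Delta-\lambda_0d_0+b+\epsilon$ then has $\mathbb E_Pf\ge0$, and $P(f\ge g_k)\ge e^{-k}$ for $7\le k\le K$. Apply Lemma 2, with $g_k$ replaced by $0$ for $k>K$. Letting $K\to\infty$ and $\epsilon\to0$ proves (11).

For $\mathcal L_\Phi$, take all the weights equal to $1/2$. The problems are admissible by convexity of $\Phi$. Since $5\delta\le\frac12e^{-L/2}$, Lemma 5(a) allows
$$d_0\ge\tfrac18\,\omega\big(L/(2m)\big),\qquad d_k\ge\tfrac18\,\omega\big(k/(8m)\big).$$
So (11) gives
$$B(Q)\ge\tfrac1{16}\,\omega\big(L/(2m)\big)+\tfrac1{32}\,\mathbb E_Q\big[\omega\big(k(h)/(8m)\big);\,q\ge2e^7\big].$$
At every $h$, either $a\le3L$, or else $q\ge2e^7$ and $a\le3k(h)$. The claim follows by monotonicity of $\omega$. ∎

### A.11 Proof of Theorem 5

Put $b_k=(\sqrt{k+L}+1)^2$, and note that $b_k\le2.2(k+L)$.

**(a)** The variable $\phi=|R_D-R_S|/\sigma_m$ satisfies $\Pr(\phi>y)\le2e^{-y^2}$. Apply Lemma 1 with $x_k=\sqrt{b_k}\le\sqrt a+1$ and $\beta_k=e^{-b_k}/\sqrt{b_k}$. The remainder is at most
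$$\sum_{k\ge0}\frac{e^{-2\sqrt{k+L}}}{\sqrt{k+L}}\le e^{-2\sqrt{L-1}}<1 .$$

**(b)** Only levels with $k+L\le m/10$ occur. For these levels, $j_k\le m$ and $2b_k<m$.

Catoni [24] gives, for $0<2b<m$ and a known variance bound $\sigma^2$, an estimator whose error exceeds $\sigma\sqrt{2b/(m-2b)}$ with probability at most $2e^{-b}$. Let $T_k(h)$ be this estimator for $b=b_k$. Its error threshold $x_k$ satisfies
$$x_k\le\sigma_m\big(\sqrt{k+L}+1\big)\big(1+4(k+L)/m\big).$$

Put $\rho_k=4e\,\sigma_m\sqrt{j_k}\ge4e\,\varepsilon_h(j_k)$. Let $\tilde R_k$ be the projection of $T_k$ onto $[\hat R_{j_k}-\rho_k,\hat R_{j_k}+\rho_k]$. Comparing it with the projection of $R_D$ gives
$$|\tilde R_k-R_D|\le\min\{|T_k-R_D|,\,2\rho_k\}+(|\hat R_{j_k}-R_D|-\rho_k)_+ .$$
By (10),
$$\mathbb E(|\tilde R_k-R_D|-x_k)_+\le4\rho_ke^{-b_k}+\rho_ke^{-j_k/2}\le5\rho_ke^{-b_k}.$$

The remainder in Lemma 1 is therefore at most $C\sigma_m\sum_k\sqrt{k+L}\,e^{-2\sqrt{k+L}}\le C\sigma_m$. The estimator $\mathbb E_Q\tilde R_{k(h)}(h)$ has the stated radius.

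**(c)** In (11), use the Gaussian pairs of Lemma 5(b), so that $d_k=\sigma_m\gamma(o_k)$. Take
$$\lambda_0=1,\qquad(\lambda_k,\lambda_k')=\frac{(d_0,d_k)}{\sqrt{d_0^2+d_k^2}} .$$
Every loss is then Gaussian with variance $\sigma^2$, and $g_k=\sqrt{d_0^2+d_k^2}-d_0$.

We have $d_0(1-\lambda_k)\le g_k\le d_k\le\sigma_m\sqrt k$, so $b\le C\sigma_m$. The function $\sqrt{\log x}/x$ decreases for $x\ge e^7$, so $e^7\,\mathbb E_P[g_{k(h)};\,q\ge e^7]\le\sqrt7\,\sigma_m$. Thus (11) gives
$$B(Q)\ge d_0\,Q(q<e^7)+\mathbb E_Q\Big[\sqrt{d_0^2+d_{k(h)}^2};\,q\ge e^7\Big]-C\sigma_m .$$
By Lemma 5(b), $d_0\ge\sigma_m(\sqrt L-C)$ and $d_k\ge\sigma_m(\sqrt k-C)$. Both integrands are therefore at least $\sigma_m(\sqrt a-C)$. ∎

### A.12 The Entries of Table 1

For $x\ge L$, the inequalities of Hoeffding, Chernoff, Bernstein, Fuk–Nagaev and von Bahr–Esseen bound $t(e^{-x})$ in the five rows. Up to constants, the bounds are
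$$\min\{1,\sqrt{x/m}\},\quad\sqrt{x/m},\quad\sqrt{x/m}+x/m,\quad\sqrt{x/m}+m^{1/p-1}e^{x/p},\quad m^{1/p-1}e^{x/p}.$$
Scaled Rademacher, Gaussian and Laplace laws attain all the terms that do not contain $e^{x/p}$.

In the last two rows, Hölder duality gives $W(Q)=(m/\delta)^{1/p}\lVert q\rVert_{p'}$. Also $\mathbb E_Q\bar q^{1/p}\le2\lVert q\rVert_{p'}$, so $W/m$ absorbs the terms containing $e^{x/p}$.

In the first row, $W\le1$. In the second and third rows, $\Phi(y)\ge y^2$. Put $\rho=m/\delta$. If $\Phi(y)>(\rho\bar q)^2$, then $qy\le\Phi(y)/\rho$. Hence $W(Q)\le\mathbb E_Q\,\psi((\rho\bar q)^2)+1$, and $W/m$ is absorbed by the listed terms.

The values of $\omega$ follow directly from its definition. ∎
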